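# The Order of the ABC Bias for Hidden Markov Models with Deterministic Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies maximum likelihood estimation (MLE) for a hidden Markov model (HMM) whose hidden state follows a deterministic chaotic map. The observation density is replaced by an approximate Bayesian computation (ABC) approximation with tolerance $\epsilon$. For strongly mixing stochastic dynamics and a symmetric kernel, the asymptotic bias of the estimator is known to be $\mathcal O(\epsilon^2)$. We show that it is of strictly higher order for monotone families of discontinuous expanding interval maps. At almost every parameter the bias is at most $\epsilon^{2\lambda/(\lambda-\chi)-o(1)}$, where $\lambda$ is the Lyapunov exponent and $\chi\in(0,\lambda)$ is a Rényi information rate of the observations. The exponent is exact under a non-degeneracy condition. We verify this condition for a class of volatility models with intractable stable noise, in which the exponent takes every value in $(2,\infty)$. We also bound the bias of the ABC filter uniformly in time, and show that the normalized gradient of the log-likelihood has a non-zero limit at the true parameter.

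## 1 Introduction

An HMM consists of an unobserved Markov chain $\{X_n\}_{n\ge0}$ and observations $\{Y_n\}_{n\ge0}$ that are conditionally independent given the chain. In many physical applications the only randomness in the chain is its initial condition, so that
$$X_{n+1}=T_\theta(X_n),\qquad \mathbb P(Y_n\in B\mid \{X_k\}_{k\ge0})=\int_B g(y|X_n)\,dy .$$
The aim is to estimate the static parameter $\theta$. When $g$ can be sampled but not evaluated, ABC replaces it by its convolution with a kernel of width $\epsilon$. Small tolerances are expensive, so one needs to know how quickly the resulting bias falls with $\epsilon$.

The existing answers assume a transition density bounded above and below. Jasra et al. [9] bound the bias of the filter. Dean et al. [3] show that the ABC-MLE has asymptotic bias $\mathcal O(\epsilon)$, and Dean and Singh [2] obtain $\mathcal O(\epsilon^2)$ under further conditions. Ehrlich, Jasra and Kantas [5] prove $\mathcal O(n\epsilon)$ bounds for the log-likelihood and its gradient. They add state noise to the Lorenz system in their experiments, and list deterministic dynamics as future work.

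For deterministic dynamics, McGoff et al. [12] prove consistency of the exact MLE and name misspecification as a direction to pursue. Limits of loss-based procedures are characterized variationally in [13]. Filter stability for expanding and hyperbolic signals is proved in [1, 14], and unusually precise parameter estimates for chaotic maps are reported in [6, 7]. None of these works gives the order of the ABC bias.

For two-branch expanding maps, such as the $\beta$-transformations $x\mapsto\theta x \bmod 1$, we establish the following:

1. An error of size $\tau$ in the observation density changes the filter by $\mathcal O(\tau)$, uniformly in time.
2. The same error moves the limit of the MLE by at most $\tau^{\kappa-o(1)}$, where $\kappa=\lambda/(\lambda-\chi)>1$. This exponent is sharp.
3. The gradient of the log-likelihood, on which the stochastic theory rests, does not locate the true parameter.

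Item 2 is the main result, and its mechanism is as follows. Increasing $\theta$ by $\delta$ creates new orbit segments, which occur with frequency of order $\delta$ and can be partly recognized through the noise. They give the limiting log-likelihood a cusp of order $\delta^{2-\chi/\lambda}$. The approximation tilts this function by only about $\tau\delta$, and the two terms balance at $\delta=\tau^\kappa$. Cusps in likelihoods are classical [8], and misspecified non-regular models are surveyed in [10]. Here the cusp is produced by the dynamics, even when $g$ is smooth.

Section 2 describes the model and states the results. Section 3 treats two examples and Section 4 concludes. All proofs are in the appendix.

## 2 Model and Approximation

### 2.1 Model and Estimation

Let $\Theta$ be a compact interval and $T_\theta=F_\theta \bmod 1$, with $F_\theta:[0,1]\to[0,2)$. The initial state $X_0$ is uniform on $[0,1)$, and $Y_n\in\mathbb R^{d_y}$. The likelihood of $y=y_{0:n-1}$ is
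$$p_\theta(y)=\int_0^1 q_x(y)\,dx,\qquad q_x(y)=\prod_{j<n}g(y_j|T_\theta^jx).$$

Under the assumptions below, the law of $X_n$ converges to an invariant law $\mu_\theta$ with density $h_\theta$. At the true parameter $\theta^\star$, define
$$\lambda=\int\log F'_{\theta^\star}\,d\mu_{\theta^\star},\qquad D_n(x)=\log\int\frac{q_x(y)^2}{p_{\theta^\star}(y)}\,dy,\qquad \chi=\lim_{n\to\infty}\frac1n\int D_n\,d\mu_{\theta^\star}.$$
Thus $D_n(x)$ is the Rényi divergence of order two between the observations of one orbit and those of a random orbit.

The orbit of the endpoint $1$ plays a special role. Put $z_j=T_{\theta^\star}^j(1)$ and $\Lambda_n=\prod_{j<n}F'_{\theta^\star}(z_j)$. An interior parameter $\theta^\star$ is called *typical* if
$$\sup_x\Big|\frac1n\#\{j<n:z_j\le x\}-\mu_{\theta^\star}[0,x]\Big|=\mathcal O(n^{-1/5}),\tag{T1}$$
$$\inf_{j\ge1}\,j^3\min(z_j,1-z_j)>0.\tag{T2}$$
This property does not involve $g$.

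### 2.2 ABC Approximation

For a probability measure $K$ on $\mathbb R^{d_y}$, such as the uniform law on the unit ball, set
$$g_\epsilon(y|x)=\int g(y-\epsilon u|x)\,K(du).$$
Let $p_{\theta,\epsilon}$ be the likelihood with $g_\epsilon$ in place of $g$, so that $\epsilon=0$ gives the original model. The ABC-MLE maximizes $p_{\theta,\epsilon}(Y_{0:n-1})$ over $\Theta$. The data come from the original model at $\theta^\star$, and no noise is added to them.

### 2.3 Result

We use the following assumptions.

**(A1)** *Expanding and Monotone Dynamics.* The map $(\theta,x)\mapsto F_\theta(x)$ is $C^3$, with $F_\theta(0)=0$, $F_\theta(1)<2$ and $F_\theta'\ge b>1$. Also $\partial_\theta F_\theta(x)>0$ for $x>0$.

**(A2)** *Lipschitz Log-Density.* We have $g>0$ and $|\log g(y|x)-\log g(y|x')|\le L|x-x'|$ for all $x,x',y$.

**(A3)** *Identifiability of Mixtures.* The map $\nu\mapsto\int g(\cdot|x)\nu(dx)$ is injective on finite signed measures on $[0,1]$.

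**(A4)** *Size of the Approximation.* There is $\tau=\tau(\epsilon)>0$, tending to $0$ with $\epsilon$, such that for every $y$ the function $r=\log\{g_\epsilon(y|\cdot)/g(y|\cdot)\}$ satisfies $\sup|r|+\mathrm{Lip}(r)\le\tau$.

**(A5)** *Non-Degeneracy.* Let $Y^\circ_j$ be i.i.d. with density $g(\cdot|0)$, and put
$$e(\epsilon)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\frac{p_{\theta^\star,\epsilon}}{p_{\theta^\star}}(Y^\circ_{0:n-1}).$$
Then $\liminf_{\epsilon\to0}|e(\epsilon)|/\tau>0$.

Convolution preserves (A2), so $g_\epsilon$ satisfies it too. Assumption (A5) says that the bound $n\tau$ below has the correct order for data emitted by the fixed point $0$. It is needed only for the lower bound.

We begin with the filter and the log-likelihood. The proof is in Appendix B.

**Proposition 2.1.** *Assume (A1), (A2) and (A4). Let $u_{\theta,\epsilon,n}$ be the density of $X_n$ given $y_{0:n-1}$ in the ABC model. There is $C<\infty$ such that, for all $n,\theta,\epsilon$ and all data,*
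$$|\log p_{\theta,\epsilon}-\log p_\theta|\le n\tau,\qquad \|u_{\theta,\epsilon,n}-u_{\theta,0,n}\|_\infty\le C\tau .$$
*Moreover, $n^{-1}\log(p_{\theta,\epsilon}/p_{\theta^\star,\epsilon})(Y_{0:n-1})$ converges almost surely, uniformly in $\theta$, to a continuous deterministic function $M_\epsilon(\theta)$.*

It follows that, almost surely, every limit point of the ABC-MLE maximizes $M_\epsilon$. The main result locates these maximizers. Its proof is in Appendix C.

**Theorem 2.1.** *Assume (A1–4). Lebesgue almost every $\theta^\star$ is typical. If $\theta^\star$ is typical, then $0<\chi<\lambda$, and for any choice of maximizers $\theta_\epsilon$ of $M_\epsilon$,*
$$|\theta_\epsilon-\theta^\star|\le\tau^{\kappa-o(1)}\quad\text{as }\epsilon\to0,\qquad \kappa=\frac{\lambda}{\lambda-\chi}>1 .$$
*If (A5) also holds, then $|\theta_\epsilon-\theta^\star|=\tau^{\kappa+o(1)}$.*

**Remark 2.1.** For symmetric kernels and the smooth densities of Section 3, $\tau=C\epsilon^2$. A bias of size $\Delta$ is then achieved with $\epsilon\approx\Delta^{1/(2\kappa)}$, whereas a quadratic bias requires $\epsilon\approx\Delta^{1/2}$.

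**Remark 2.2.** The proofs apply to any densities $g_\epsilon$ satisfying (A2) and (A4), whether or not they are convolutions. For every $g$ satisfying (A2–3), the contamination $(1-\epsilon)g(y|x)+\epsilon g(y|0)$ satisfies (A4–5) with $\tau=C\epsilon$; see Appendix G. So in this generality $\kappa$ cannot be improved for any observation model.

In a regular model, the bias of the estimator is approximately the bias of the gradient divided by the Fisher information. The next result, proved in Appendix F, shows why that argument is unavailable here.

**Proposition 2.2.** *Assume (A1–3), that $g(y|\cdot)$ is $C^1$ for each $y$, and that $\theta^\star$ is typical. The score at $\theta^\star$ exists and has mean zero for every $n$. Nevertheless, in probability,*
$$\frac1n\,\partial_\theta\log p_\theta(Y_{0:n-1})\Big|_{\theta=\theta^\star}\longrightarrow-h_{\theta^\star}(1-)\sum_{i\ge0}\frac{\partial_\theta F_{\theta^\star}(z_i)}{\Lambda_{i+1}}<0 .$$
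*For $F_\theta(x)=\theta x$ the limit is $-1/\theta^\star$.*

## 3 Examples

Let $d_y=1$. Let $K$ be symmetric, with positive variance and an exponential moment; this covers the indicator and Gaussian kernels. Let $\xi_n$ be i.i.d. with a positive, symmetric, $C^3$ density $\varphi$ such that
$$(1+|y|)^k|\varphi^{(k)}(y)|\le C\varphi(y),\qquad k\le3.\tag{1}$$
Student densities satisfy (1). So do the symmetric $\alpha$-stable densities with $\alpha<2$, whose tail expansions can be differentiated term by term.

### 3.1 Additive Noise

**Corollary 3.1.** *Assume (A1), let $\theta^\star$ be typical, and let $Y_n=X_n+\sigma\xi_n$. Then $|\theta_\epsilon-\theta^\star|\le\epsilon^{2\kappa-o(1)}$. Here $2\kappa>2$ for every $\sigma>0$, and $\kappa\to\infty$ as $\sigma\to0$.*

### 3.2 Volatility Model

Volatility models with stable returns are a standard application of ABC [19]. Suppose in addition that
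$$\varphi'(y)<0\ \text{ and }\ y\varphi'(y)/\varphi(y)\text{ is non-increasing, for }y>0.\tag{2}$$
The second condition says that $\log|\xi|$ has a log-concave density.

Condition (2) holds for Student laws, and for symmetric stable laws with $\alpha\le1$. In the stable case $\xi$ is a Gaussian variable times $\sqrt Z$, where $Z$ is an independent positive stable variable of index $\alpha/2$. Simon [18] shows that $\log Z$ has a log-concave density when this index is at most $1/2$, and convolution preserves log-concavity.

**Corollary 3.2.** *Assume (A1) and (2), let $\theta^\star$ be typical, and let $Y_n=e^{sX_n}\xi_n$ with $s>0$. Then*
$$\lim_{\epsilon\to0}\frac{\log|\theta_\epsilon-\theta^\star|}{\log\epsilon}=\frac{2\lambda}{\lambda-\chi}.$$
*As $s$ varies, this limit takes every value in $(2,\infty)$.*

Both corollaries are proved in Appendix G.

## 4 Summary

For the chaotic models considered here, the ABC-MLE is more accurate, by a power of $\epsilon$, than the density approximation from which it is computed. That power depends on the ratio of $\chi$ to the Lyapunov exponent.

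Several questions remain. The proofs use a scalar state and monotone dependence on a scalar parameter. Assumption (A2) excludes Gaussian noise, as do the bounds on $g$ in [5]. For additive noise the lower bound remains conditional on (A5). We have not analysed an algorithm for maximizing the ABC likelihood, although Proposition 2.2 suggests using likelihood differences, as in [5], in preference to derivatives.

## Appendix A: Notations

Constants $C,c>0$ may change from line to line. They never depend on $n$, $\epsilon$, the data or the distance between parameters. We write $\asymp$ for equality up to such constants. The norm $\|r\|$ is $\sup|r|+\mathrm{Lip}(r)$, and $\|u\|_{BV}$ is the supremum norm plus the total variation. We take $L\ge1$ and omit $\theta$ when it is fixed.

Let $G_\theta$ be the inverse of $F_\theta$. A *path* of length $n$ is a pair $(w,x)\in\{0,1\}^n\times[0,1)$, and the $w_j$ are its *digits*. Its orbit is defined backwards by
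$$x_n=x,\qquad x_j=G_\theta(x_{j+1}+w_j).$$
The path is *admissible* if $x_{j+1}+w_j<F_\theta(1)$ for all $j<n$. Write $S_\theta$ for the set of admissible paths.

The map $x_0\mapsto(w,x)$, with $w_j=\lfloor F(T^jx_0)\rfloor$ and $x=T^nx_0$, is a bijection from $[0,1)$ onto $S_\theta$. It is increasing for the lexicographic order. The point $1$ has a path defined in the same way, which comes after all admissible paths. Lowering $x$ or any digit preserves admissibility and does not raise any $x_j$.

A *weight* is a positive function $g_j$ on $[0,1]$ with $\mathrm{Lip}(\log g_j)\le L$. Given a sequence of weights, define
$$W(w,x)=\prod_{j<n}\frac{g_j(x_j)}{F'(x_j)},\qquad \mathcal L_ju(x)=\sum_{x'\in[0,1):\,Tx'=x}\frac{u(x')g_j(x')}{F'(x')},$$
and $\mathcal L_{j:n}=\mathcal L_{n-1}\cdots\mathcal L_j$. Then $\mathcal L_{0:n}u(x)=\sum_w u(x_0)W(w,x)$, with the sum over admissible paths.

Put $u_n=\mathcal L_{0:n}1/\int\mathcal L_{0:n}1$, and let $\langle\cdot\rangle_n$ denote expectation under the law on $S_\theta$ with density proportional to $W$. When $g_j=g_\epsilon(y_j|\cdot)$, these are the predictor and the smoother, and $\int\mathcal L_{0:n}1=p_{\theta,\epsilon}(y)$. A unit weight represents a missing observation. When all weights equal $1$, we write $\mathcal P$ for $\mathcal L_j$ and $J$ for $W$.

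For two admissible paths, $|x_j-x_j'|\le(|x_{j+1}-x'_{j+1}|+|w_j-w_j'|)/b$. Summing over $j$ gives the distortion bound
$$W(w,x)\le\exp\Big\{C|x-x'|+C\sum_j|w_j-w'_j|\Big\}\,W(w',x').\tag{3}$$

## Appendix B: Bias of the Filter and the Log-Likelihood

The first lemma combines a cone argument in the tradition of [11] with the device, familiar for $\beta$-shifts [16], of changing the last non-zero digit of a word.

**Lemma B.1.** *There are $C$ and $\rho\in(1/b,1)$ such that, for all $\theta$ and all weights:*

*(a) $C^{-1}\le u_n\le C$ and $\|u_n\|_{BV}\le C$.*

*(b) Two predictors whose last $k$ weights agree differ uniformly by at most $C\rho^k$, even if their records have different lengths.*

*(c) There is an invariant density $h_\theta\asymp1$ such that $\|\mathcal P^nu-h_\theta\int u\|_\infty\le C\rho^n\|u\|_{BV}$.*

*Proof.* Let $B_0$ bound $\mathrm{Lip}(\log(g_j/F'))$, and set $B=2B_0/(b-1)$ and $c_0=(b-1)/(2b)$. Let $\mathcal K_B$ be the cone of functions $u\ge0$ for which $e^{-Bx}u(x)$ is non-increasing. Its elements satisfy $\|u\|_{BV}\le Cu(0)$, and each $\mathcal L_j$ maps $\mathcal K_B$ into $\mathcal K_{(1-c_0)B}$. Since $e^{(1-c_0)a}\le(1-c_0)e^a+c_0$,
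$$u\in\mathcal K_{(1-c_0)B},\quad 0\le t\le c_0\inf u\quad\Longrightarrow\quad u-t\in\mathcal K_B.\tag{4}$$

Write $R(u)=\sup u/\inf u$. For $u\in\mathcal K_B$ we compare $\mathcal L_{0:r}u$ at two arbitrary points $x,x'$.

First take an admissible $(w,x)$ with $w\ne0$. Let $w'$ be $w$ with its last $1$, at position $i$, changed to $0$. The orbit of $(w',x')$ has $x_i'<G(1)\le x_i$, so this path is admissible and $x_0'\le x_0$. The map $w\mapsto w'$ is at most $r$-to-one. By (3), the non-zero words contribute at most $Cr\,\mathcal L_{0:r}u(x')$ to $\mathcal L_{0:r}u(x)$.

For the zero word, fix $k_0$ with $b^{1-k_0}<b-1$. Any word whose ones occur only at multiples of $k_0$ not exceeding $r-k_0$ is admissible with every endpoint. Summing (3) over these words gives
$$W(0^r,x)\le C(1+e^{-C})^{-\lfloor r/k_0\rfloor}\,\mathcal L_{0:r}1(x').\tag{5}$$
The two estimates together give
$$R(\mathcal L_{0:r}u)\le C_0\{r+e^{-cr}R(u)\},\qquad C_0\ge1 .$$

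Fix $k_1$ with $C_0e^{-ck_1}\le1/4$. Put $A=4C_0k_1$ and $\mathcal C=\{u\in\mathcal K_B:R(u)\le A\}$. Any $k_1$ steps map $\mathcal C$ into functions with $R\le A/2$, and fewer than $k_1$ steps map $1$ into $\mathcal C$. Hence $u_n\in\mathcal C$ for all $n$, which proves (a).

Now take $u,v\in\mathcal C$, scaled so that $\int\mathcal L_{0:n}u=\int\mathcal L_{0:n}v=1$. Call $\int\mathcal L_{j:n}f$ the mass of a function $f$ at time $j$. After $k_1$ steps, the images of $u$ and $v$ both dominate the constant function of mass $2/A$. Subtract $c_0$ times this constant from both. By (4), and since $c_0<1/2$, the remainders lie in $\mathcal C$. Their difference is unchanged and each has mass $1-2c_0/A$.

Iterate this step. The remainders at time $n$ have integral at most $C\rho^n$ and bounded $R$, so $\|\mathcal L_{0:n}(u-v)\|_\infty\le C\rho^n$. This proves (b).

With unit weights, (b) shows that $\mathcal P^n1$ converges uniformly to an invariant density. A function of bounded variation is a difference of two elements of $\mathcal C$ bounded by $C\|u\|_{BV}$. This gives (c). ∎

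**Lemma B.2.** *After increasing $\rho<1$ if necessary, the following hold.*

*(a) Altering weights at distance more than $k$ from $j$ changes $\langle r(x_j)\rangle_n$ by at most $C\|r\|\rho^k$.*

*(b) Let $g_j$ and $\tilde g_j=g_je^{r_j}$ be weights, with $\|r_j\|\le\tau$. Then $\|\tilde u_n-u_n\|_\infty\le C\tau$. The quantity $\Delta_n=\log(\int\tilde g_n\tilde u_n/\int g_nu_n)$ is $\mathcal O(\tau)$, and it changes by at most $C\tau\rho^k$ when the pairs $(g_j,\tilde g_j)$ with $j<n-k$ are altered.*

*Proof.* (a) Replacing $r$ by $2+r/\|r\|$, we may assume that $1\le r\le 3$ and that $rg_j$ is a weight with constant $L+1$. Let $u_i^r$ be the predictors obtained with this weight in place of $g_j$. Then
$$\langle r(x_j)\rangle_n=\frac{\int rg_ju_j}{\int g_ju_j}\prod_{j<i<n}\frac{\int g_iu_i^r}{\int g_iu_i}.$$
By Lemma B.1, the logarithm of factor $i$ is $\mathcal O(\rho^{i-j})$. For $j\le i\le j+k$, the alteration changes this logarithm by $\mathcal O(\rho^{k+i-j})$. Summing proves (a).

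(b) Interpolate with the weights $g_je^{tr_j}$, $0\le t\le1$, and put $\hat r_j=2+r_j/\tau$. Then
$$\partial_tu_n=\tau\sum_{j<n}\langle\hat r_j(x_j)\rangle_n\,(u_n^{\hat r_j}-u_n),$$
which is uniformly $\mathcal O(\tau)$ by Lemma B.1(b). Also
$$\Delta_n=\int_0^1\Big\{\langle r_n(x_n)\rangle_{n+1}+\sum_{j<n}\big(\langle r_j(x_j)\rangle_{n+1}-\langle r_j(x_j)\rangle_n\big)\Big\}\,dt .$$
By (a), term $j$ is $\mathcal O(\tau\rho^{n-j})$. For $j\ge n-k/2$, the alteration changes it by $\mathcal O(\tau\rho^{j-n+k})$. The total change is therefore $\mathcal O(\tau\rho^{k/2})$. ∎

The next lemma is a quantitative form of Parry's lexicographic criterion [15].

**Lemma B.3.** *Let $\theta_-<\theta_+$ and $\delta=\theta_+-\theta_-$, and mark the corresponding objects by $\pm$.*

*(a) $S_-\subset S_+$. On $S_-$ we have $|x_j^+-x_j^-|\le C\delta$ and $W_+/W_-=e^{\mathcal O(\delta n)}$.*

*(b) There are numbers $\delta_r\in[c\delta,C_1\delta]$, $1\le r\le\infty$, with $|\delta_r-\delta_\infty|\le C\delta b^{-r}$, such that*
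$$S_+\setminus S_-=\bigcup_{r=1}^nB_r,\qquad B_r=\{x^+_{n-r}\ge1-\delta_r\}.$$

*Proof.* As $\theta$ grows, $G_\theta$ decreases and $F_\theta(1)$ increases. Backward induction gives the inclusion. Differentiating $F_\theta(x_j)=x_{j+1}+w_j$ gives
$$\partial_\theta x_j=-\sum_{i=j}^{n-1}\frac{\partial_\theta F_\theta(x_i)}{F_\theta'(x_j)\cdots F_\theta'(x_i)},\tag{6}$$
which is bounded. This proves (a).

Let $\omega_r$ be the path of length $r$ of the point $1$ under $T_-$. It is admissible for $\theta_+$. Define $1-\delta_r$ to be its starting point under $\theta_+$. Formula (6) gives $\delta_r\asymp\delta$. The $\theta_+$-orbits of $\omega_r$ and $\omega_{r+1}$ are within $C\delta$ at time $r$, so $|\delta_r-\delta_{r+1}|\le C\delta b^{-r}$.

If a path lies in $S_-$, its tail of length $r$ precedes $\omega_r$ for every $r$, so it lies in no $B_r$. Otherwise, let $j$ be the largest index at which admissibility for $\theta_-$ fails. Then $w_j=1$ and $x^-_{j+1}\ge T_-(1)$. The tail from $j$ therefore does not precede $\omega_{n-j}$, and the path lies in $B_{n-j}$. ∎

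Two consequences will be used often. For any weights,
$$\mathcal L^+_{0:n}1\ge e^{-C\delta n}\mathcal L^-_{0:n}1,\qquad \|u_n^+-u_n^-\|_1\le C\delta n+2\sum_{r=1}^n\langle1_{B_r}\rangle_n^+.\tag{7}$$
The first implies that the two laws of $Y_{0:n-1}$, and the two laws of $X_n$, are within $C\delta n$ in total variation.

*Proof of Proposition 2.1.* The likelihood bound is immediate from (A4). The predictor bound is Lemma B.2(b).

By Lemma B.1(b), the predictor $u_{\theta,\epsilon}(\cdot|y_{<0})$ based on an infinite past is well defined. Put
$$f_{\theta,\epsilon}(y_{\le0})=\int g_\epsilon(y_0|x)\,u_{\theta,\epsilon}(x|y_{<0})\,dx .$$
This is the conditional density of $Y_0$ given the past under the stationary two-sided law of the ABC model. We denote expectation under that law by $\bar{\mathbb E}_{\theta,\epsilon}$.

The likelihoods of any two paths of length $n$ differ by a factor of at most $e^{Ln}$, so $\langle1_{B_r}\rangle_n^+\le Ce^{Ln}\delta$. Apply (7) and Lemma B.1(b) with $n=\lfloor\log(1/\delta)/(2L)\rfloor$. This yields
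$$\sup_y|\log(f_{\theta,\epsilon}/f_{\theta',\epsilon})|\le C|\theta-\theta'|^{c}.\tag{8}$$

Under the stationary law, $\log p_{\theta,\epsilon}(Y_{0:n-1})=\sum_{j<n}\log f_{\theta,\epsilon}(Y_{\le j})+\mathcal O(1)$. That law is ergodic by Lemma B.1(c). The ergodic theorem and (8) give uniform almost sure convergence to
$$M_\epsilon(\theta)=\bar{\mathbb E}_{\theta^\star,0}\log(f_{\theta,\epsilon}/f_{\theta^\star,\epsilon}).$$
Since $h_{\theta^\star}\asymp1$, the same holds when $X_0$ is uniform. ∎

## Appendix C: Bias of the ABC-MLE

From now on, $\delta=|\theta-\theta^\star|$, and $m\asymp\log(1/\delta)$ is the least integer with $\rho^m\le\delta^{10}$. We also put
$$\gamma=2-\frac\chi\lambda=1+\frac1\kappa,\qquad V=\frac{f_{\theta,\epsilon}}{f_{\theta^\star,\epsilon}}-1 .$$
The proof uses Propositions D.1 and E.1, which are established in the next two appendices.

*Proof of Theorem 2.1.* Lemmas E.2 and E.3 show that almost every parameter is typical and that $0<\chi<\lambda$. Abbreviate $\mathbb E^0=\bar{\mathbb E}_{\theta^\star,0}$, $\mathbb E=\bar{\mathbb E}_{\theta^\star,\epsilon}$ and $\mathbb E'=\bar{\mathbb E}_{\theta,\epsilon}$. Define
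$$U=\frac{f_{\theta^\star,0}}{f_{\theta^\star,\epsilon}}-1,\qquad H(y_{<0})=\int UVf_{\theta^\star,\epsilon}\,dy_0 .$$
Both $U$ and $V$ integrate to zero against $f_{\theta^\star,\epsilon}\,dy_0$. Conditioning on the past therefore gives
$$\mathbb E^0V=\mathbb E^0H,\qquad \mathbb E'U=\mathbb E'H.\tag{9}$$
By Lemma B.2(b), $|U|\le C\tau$, and altering the observations before time $-k$ changes $U$ by at most $C\tau\rho^k$.

**An expansion of $M_\epsilon$.** Suppose that $\delta$ is small and $\tau\log(1/\delta)\le1$. Then $V$ is within $C\delta^{10}$ of a function of $Y_{-m:0}$, and $H$ is within $C\tau\delta^{10}$ of such a function. On this window:

- the laws under $\mathbb E^0$ and $\mathbb E$ have density ratio $e^{\mathcal O(\tau m)}$;
- the laws under $\mathbb E'$ and $\mathbb E$ are within $C\delta m$ in total variation. To see this, start uniformly at time $-2m$ and use (7) and Lemma B.1(c).

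Proposition D.1 now gives $\mathbb E^0V^2=\delta^{\gamma+o(1)}$ and $\mathbb E|H|\le C\tau\delta m$. Since $e^{-L}\le1+V\le e^L$, we have $V-\log(1+V)\asymp V^2$. Hence
$$M_\epsilon(\theta)=\mathbb E^0H-\delta^{\gamma+o(1)},\qquad|\mathbb E^0H|\le C\tau\delta m,\tag{10}$$
where $o(1)\to0$ as $\delta\to0$, uniformly in $\epsilon$. By (8), $\sup|H|\le C\tau\delta^c$. The two comparisons above and (9) then give
$$\mathbb E^0H=\mathbb E'U+\mathcal O\big(\tau\delta m(\tau m+\delta^c)\big).\tag{11}$$

**Upper bound.** Fix a small $\eta>0$. If $\delta\ge\tau^{\kappa-\eta}$, then $\tau\delta\le\delta^{1+1/(\kappa-\eta)}$, and this exponent exceeds $\gamma$. By (10), there is $\bar\delta>0$ such that
$$M_\epsilon(\theta)<0=M_\epsilon(\theta^\star)\qquad\text{whenever }\tau^{\kappa-\eta}\le\delta\le\bar\delta .$$
On $\{\delta\ge\bar\delta\}$, the continuous function $M_0$ is negative by Proposition D.1, and $|M_\epsilon-M_0|\le2\tau$. So for small $\epsilon$, every maximizer lies within $\tau^{\kappa-\eta}$ of $\theta^\star$.

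**Lower bound.** For a sequence $\mathbf x=(x_j)_{j\le0}$ in $[0,1]$, let $\tau\psi(\mathbf x)$ be the mean of $U$ when the $Y_j$ are independent with densities $g_\epsilon(\cdot|x_j)$. Coupling the observations one coordinate at a time gives
$$|\psi|\le C,\qquad|\psi(\mathbf x)-\psi(\mathbf x')|\le C\sum_{k\ge0}\rho^k|x_{-k}-x'_{-k}|.\tag{12}$$
Let $\Psi(\theta)$ be the mean of $\psi$ over stationary orbits of $T_\theta$. Then $\mathbb E'U=\tau\Psi(\theta)$ and $\Psi(\theta^\star)=0$.

By the same coupling, replacing $g_\epsilon(\cdot|0)$ by $g(\cdot|0)$ changes the mean of $U$ by $\mathcal O(\tau^2)$. Also $U=-\log(f_{\theta^\star,\epsilon}/f_{\theta^\star,0})+\mathcal O(\tau^2)$. Hence $\tau\psi(\mathbf 0)=-e(\epsilon)+\mathcal O(\tau^2)$, and (A5) gives $|\psi(\mathbf 0)|\ge c$ for small $\epsilon$.

Proposition E.1 now supplies a parameter $\theta$ with $\delta=\tau^{\kappa+\eta+o(1)}$ and $\Psi(\theta)\ge\delta$. At this parameter, (10) and (11) give
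$$M_\epsilon(\theta)\ge\tau\delta/2=\tau^{1+\kappa+\eta+o(1)} .$$

On the other hand, every parameter with $\delta\le\tau^{\kappa+2\eta}$ has $M_\epsilon\le\tau^{1+\kappa+2\eta-o(1)}$. This follows from (10) if $\delta\ge e^{-1/\tau}$, and from (8) otherwise. For small $\epsilon$, no such parameter is a maximizer. Since $\eta$ is arbitrary, the proof is complete. ∎

## Appendix D: Divergence Between Nearby Parameters

**Proposition D.1.** *Let $\theta^\star$ be typical. As $\delta\to0$, uniformly over $\epsilon$ with $\tau\log(1/\delta)\le1$,*
$$\bar{\mathbb E}_{\theta^\star,\epsilon}|V|\le C\delta m,\qquad\bar{\mathbb E}_{\theta^\star,\epsilon}V^2=\delta^{\gamma+o(1)} .$$
*Also, $M_0(\theta)<0$ for every $\theta\ne\theta^\star$.*

*Proof.* Let $\theta_-<\theta_+$ be $\theta$ and $\theta^\star$ in increasing order. The symbols $\mathbb P_\pm$ and $\mathbb E_\pm$ refer to a uniform initial state and observation density $g_\epsilon$. Put $I=[1-C_1\delta,1)$.

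Let $\ell$ be the largest integer with $\delta\Lambda_\ell\le m^{-4}$. Then $\ell\le m$ and $\delta\Lambda_\ell=\delta^{o(1)}$. By (T1), $\ell\sim\lambda^{-1}\log(1/\delta)$. By (T2), Lemma E.1 applies.

On records of length $\ell$, write $p=p_{\theta^\star,\epsilon}$ and $q=\prod_{j<\ell}g_\epsilon(y_j|z_j)$. Since $\tau\ell\le C$, Lemma E.3 gives
$$q\le C\Lambda_\ell\,p,\qquad\int q^2/p=\delta^{-\chi/\lambda+o(1)}.\tag{13}$$

**Upper bounds.** The quantity $|V|$ is at most $C$ times the $L^1$ distance between the two predictors. Label the last $m$ observations $y_{0:m-1}$. Lemma B.1(b) and (7) give
$$|V|\le C\delta m+C\sum_{j<m}\mathbb P_+(X_j\in I\mid y_{0:m-1}).$$
By (7) and $h_{\theta^\star}\le C$, the stationary density of this window is at most $C$ times its density under $\mathbb P_+$. Since $\mathbb P_+(X_j\in I)\le C\delta$, the first assertion follows.

For the second moment, Jensen's inequality lets us replace the $j$th term by $\pi_j=\mathbb P_+(X_j\in I\mid Y_{0:m+\ell-1})$. Lemma B.1(a), Lemma E.1 and (7) give
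$$\pi_j\le\frac{\sup\mathcal L^+_{j:j+\ell}(1_Iu_j)}{\inf\mathcal L^+_{j:j+\ell}u_j}\le\frac{C}{\Lambda_\ell}\,\frac qp(Y_{j:j+\ell-1}).$$
Given $X_j\in I$, the density of $Y_{j:j+\ell-1}$ is at most $Cq$. Therefore
$$\mathbb E_+\pi_j^2=\mathbb E_+[\pi_j;\,X_j\in I]\le\frac{C\delta}{\Lambda_\ell}\int\frac{q^2}{p}=\delta^{\gamma+o(1)}.$$
Summing over $j$ costs only powers of $m$.

**Lower bound.** Let $\mathcal D=-\bar{\mathbb E}_{\theta^\star,\epsilon}\log(1+V)$, so that $\mathcal D\asymp\bar{\mathbb E}_{\theta^\star,\epsilon}V^2$. By the chain rule, $(m+\ell)\mathcal D$ is the mean Kullback–Leibler divergence between the two conditional laws of $Y_{0:m+\ell-1}$ given the past.

Let $N_\pm$ be the density of $Y_{m:m+\ell-1}$ under $\mathbb P_\pm$. By Lemma B.1, the corresponding conditional densities given the past are $N_\pm(1+\mathcal O(\rho^m))$. The divergence dominates the squared Hellinger distance between any marginals, so
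$$(m+\ell)\,\mathcal D\ge\int\big(\sqrt{N_+}-\sqrt{N_-}\big)^2-C\rho^m.\tag{14}$$

For paths of length $m+\ell$, the event $B_\ell$ is disjoint from $S_-$ and has probability at least $c\delta$. Lemmas B.3 and E.1 give
$$N_+\ge e^{-C\delta m}N_-+c\delta q .$$
Also $N_-\le Cp$ by (7) and Lemma B.1(a), and $\delta q\le Cp$ by (13). On the set $\{q\ge m^2p\}$ we therefore have, for small $\delta$,
$$N_+-N_-\ge c\delta q,\qquad\big(\sqrt{N_+}-\sqrt{N_-}\big)^2\ge c\,\delta^2q^2/p .$$
The complement of this set contributes at most $m^2$ to $\int q^2/p$, which is negligible because $\chi>0$. Now (13) and (14) give $\mathcal D\ge\delta^{\gamma+o(1)}$.

**Identifiability.** Take $\epsilon=0$, so that $\mathcal D=-M_0(\theta)$. Inequality (14) holds for all $\theta,m,\ell$. If $\mathcal D=0$, take $\ell=2$ and let $m\to\infty$. The two stationary laws of $(Y_0,Y_1)$ then coincide. Applying (A3) in each coordinate, so do those of $(X_0,X_1)$.

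If $\theta_-<\theta_+$, however, then $x<F_-(x)<F_+(x)<1+x$ on $(0,1)$. The graphs of $T_-$ and $T_+$ are thus disjoint there, a contradiction. ∎

## Appendix E: Response of Stationary Averages

For piecewise expanding unimodal maps, de Lima and Smania [4] relate difference quotients of stationary averages to sums along the critical orbit. We need a version of this relation that produces an increase of the average at essentially every scale.

**Proposition E.1.** *Let $\theta^\star$ be typical. Suppose that $\psi$ satisfies (12), that $|\psi(\mathbf 0)|\ge c$, and that its stationary mean satisfies $\Psi(\theta^\star)=0$. For every small $\delta_0$ there is $\theta$ with*
$$|\theta-\theta^\star|=\delta_0^{1+o(1)},\qquad\Psi(\theta)\ge|\theta-\theta^\star| .$$
*The conclusion is uniform over all $\psi$ with the same constants.*

*Proof.* **Step 1: choice of scale.** Put $N=\lceil\lambda^{-1}\log(1/\delta_0)\rceil$ and $k=\lfloor c_1\log N\rfloor$. Consider the points whose digits begin with $0^k10^k$ and whose image after these $2k+1$ steps lies in $[1/4,1/2]$. If $c_1$ is small, they form an interval of length at least $N^{-1/10}$. By (T1), this interval contains $z_t$ for some $t\in[N,N+N^{0.95}]$.

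Set $\ell_1=t+k$ and $\ell_2=t+2k+1$. For either $\ell\in\{\ell_1,\ell_2\}$, the point $z_\ell$ is bounded away from $0$ and $1$, and the preceding $k$ digits vanish. We claim that
$$\min(z_j,1-z_j)\ge c\,\Lambda_j/\Lambda_\ell,\qquad1\le j\le\ell.\tag{15}$$

Lowering the endpoint $z_\ell$ to $0$ keeps the path from time $j$ admissible. The bound on $z_j$ then follows from (3). The bound on $1-z_j$ is clear for $j=\ell$, and for $\ell-k\le j<\ell$, where $z_j<G(1)$.

Suppose that $j<\ell-k$ and $1-z_j<\Lambda_j/\Lambda_\ell$. By (T2), $i:=\ell-k-j\le C\log N$. For $r\le i$, as long as $1$ and $z_j$ share their first $r$ digits, (3) gives
$$|z_r-z_{j+r}|\le C\Lambda_{j+r}/\Lambda_\ell\le Cb^{-k}.$$
By (T2), the points $z_1,\dots,z_i$ are at distance at least $c(\log N)^{-3}\gg b^{-k}$ from $0$ and $1$. So the digits agree for all $i$ steps. But then $z_i\le z_{\ell-k}+Cb^{-k}\le Cb^{-k}$, a contradiction. This proves (15).

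Define
$$Z_\ell=\sum_{r=1}^\ell\psi(\dots,0,0,z_0,\dots,z_r).$$
For $\ell_1<r\le\ell_2$ we have $z_r\le b^{r-\ell_2}$. Hence (12) gives $Z_{\ell_2}-Z_{\ell_1}=k\psi(\mathbf 0)+\mathcal O(1)$. Choose $\ell\in\{\ell_1,\ell_2\}$ with $|Z_\ell|\ge ck$.

Set $\delta=c_2/\Lambda_\ell$, where the constant $c_2$ is small enough for (15) to imply the hypothesis of Lemma E.1. By (T1), $\delta=\delta_0^{1+o(1)}$.

Let $(\theta_-,\theta_+)$ be either $(\theta^\star,\theta^\star+\delta)$ or $(\theta^\star-\delta,\theta^\star)$. We shall prove that in both cases
$$\Psi(\theta_+)-\Psi(\theta_-)=\mu_+[1-\delta_\infty,1)\,Z_\ell+\mathcal O(\delta).\tag{16}$$
The coefficient of $Z_\ell$ is at least $c\delta$, and $k\to\infty$ as $\delta_0\to0$. So (16) proves the proposition, with $\theta=\theta^\star+\delta\,\mathrm{sign}(Z_\ell)$.

**Step 2: a decomposition.** Take $n=2m$ and a uniform initial state, and put $\psi_n=\psi(\dots,0,0,X_0,\dots,X_n)$. By (12) and Lemma B.1(c), $\mathbb E_\pm\psi_n=\Psi(\theta_\pm)+\mathcal O(\delta^{10})$. By Lemma B.3 and $\Psi(\theta^\star)=0$, both means are $\mathcal O(\delta n)$. With $\bar\psi=\psi_n-\mathbb E_-\psi_n$,
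$$\mathbb E_+\bar\psi=\mathbb E_-\Big[\frac{J_+}{J_-}\,\bar\psi(x^+_{0:n})\Big]+\mathbb E_+\Big[\bar\psi;\ \bigcup_rB_r\Big].\tag{17}$$

We need one covariance bound. Suppose that $\mathbb E|A|\le a$ and that the measure $\mathbb E[A;X_t\in dx]$ has a density of $BV$ norm at most $a$. Then
$$|\mathrm{Cov}(A,\psi_n)|\le Ca\rho^{(n-t)/2}.\tag{18}$$
Indeed, $\psi_n$ is within $C\rho^{(n-t)/2}$ of a bounded function of $X_{\lceil(t+n)/2\rceil}$, and Lemma B.1(c) applies.

**Step 3: the common paths.** Write $J_+/J_-=\exp\sum_ja_j$, where
$$a_j=-\int_{\theta_-}^{\theta_+}\frac{d}{d\theta}\log F'_\theta(x_j(\theta))\,d\theta=\mathcal O(\delta).$$
The first term of (17) equals $\sum_j\mathrm{Cov}_-(a_j,\psi_n)+\mathcal O(\delta)$.

Let $t=\lceil(j+n)/2\rceil$. Two paths sharing their first $t$ digits have $|x_i-x_i'|\le b^{i-t}$ for $i\le t$. By (6) and the $C^3$ assumption, their values of $a_j$ differ by at most $C\delta(t-j+1)b^{j-t}$. So, up to this error, $a_j$ is a function $A=\mathcal O(\delta)$ of the first $t$ digits.

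For each word $w$ of length $t$, the function $J(w,\cdot)$, extended by zero, lies in $\mathcal K_B$. The density of $\mathbb E_-[A;X_t\in dx]$ therefore has $BV$ norm at most $C\delta\,\mathcal P^t1(0)\le C\delta$. By (18), the covariances are $\mathcal O(\delta)$ and decay geometrically in $n-j$. The first term of (17) is thus $\mathcal O(\delta)$.

**Step 4: the new paths.** Let $r'<r$. If $r-r'\le\ell/2$, then $B_r\cap B_{r'}$ is empty, by Lemma E.1 and (T2). On $B_r$, the state at any time from $n-r+\lfloor\ell/2\rfloor$ onwards has sub-probability density at most $Cb^{-\ell/2}$, by Lemmas E.1 and B.1(a). So in all cases $\mathbb P_+(B_r\cap B_{r'})\le C\delta b^{-\ell/2}$. The second term of (17) is therefore
$$\sum_{r=1}^n\mathbb E_+[\bar\psi;B_r]+o(\delta).$$
In this sum, changing the centring constant to $0$ or to $\mathbb E_+\psi_n$ costs $\mathcal O(\delta^2n^2)$.

For $r>\ell$, Lemma E.1 and (3) show that $\mathbb P_+(B_r;X_{n-r+\ell}\in dx)$ has a density of $BV$ norm at most $C/\Lambda_\ell=\mathcal O(\delta)$. By (18), these terms sum to $\mathcal O(\delta)$.

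For $r\le\ell$, Lemma E.1 and (12) show that on $B_r$,
$$\psi_n=\psi(\dots,0,z_0,\dots,z_r)+\mathcal O(\rho^r+b^{r-\ell}).$$
Lemmas B.1(c) and B.3(b) give
$$\mathbb P_+(B_r)=\mu_+[1-\delta_\infty,1)+\mathcal O(\delta b^{-r}+\delta\rho^{n-r}).$$
Summing over $r\le\ell$ proves (16). ∎

### E.1 Technical Results for the Orbit of the Endpoint

These lemmas rely only on Appendices A and B.

**Lemma E.1.** *There is $C_2$ with the following property. Suppose that $C_2\delta\Lambda_j\le\min(z_j,1-z_j)$ for $1\le j\le\ell$. If $|\theta-\theta^\star|\le\delta$ and $1-C_1\delta\le x\le1$, then the first $\ell$ digits of $x$ under $T_\theta$ are those of $1$ under $T_{\theta^\star}$, and*
$$|T^j_\theta x-z_j|\le C\delta\Lambda_j\le Cb^{j-\ell},\qquad j\le\ell .$$
*Consequently $(T_\theta^\ell)'(x)\asymp\Lambda_\ell$, and $\prod_{j<\ell}g_j(T^j_\theta x)\asymp\prod_{j<\ell}g_j(z_j)$ for all weights.*

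*Proof.* Let $e_0=1-x$ and $e_{j+1}=|F_\theta(T_\theta^jx)-F_{\theta^\star}(z_j)|$. While the digits agree,
$$e_{j+1}\le(1+Ce_j)F'_{\theta^\star}(z_j)\,e_j+C\delta .$$
Put $C_3=2(C_1+C\sum_{i\ge1}b^{-i})$, and assume that $e_i\le C_3\delta\Lambda_i$ for $i\le j$. If $C_2$ is large, then $\prod_{i\le j}(1+Ce_i)\le2$, and the recursion gives $e_{j+1}\le C_3\delta\Lambda_{j+1}$. If also $C_2>C_3$, the next digits agree. The last assertions follow because $\sum_{j\le\ell}e_j$ and $\delta\ell$ are bounded. ∎

The next proof follows Schnellmann's comparison of parameter space with phase space [17].

**Lemma E.2.** *Lebesgue almost every parameter is typical.*

*Proof.* Fix $n$ and $\theta_0$, and let $\theta\in[\theta_0-1/n,\theta_0)\cap\Theta$. Let $\omega(\theta)$ be the path of length $n$ of the point $1$ under $T_\theta$. By the proof of Lemma B.3, it lies in $S_{\theta_0}$, and its $\theta_0$-orbit is within $C/n$ of $(z_j(\theta))_{j\le n}$.

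By induction on $n$, the parameters that give a fixed word form an interval, on which $z_n(\theta)$ increases. Its derivative there is at least $c\Lambda_n(\theta)\ge c/J_{\theta_0}(\omega(\theta))$. Changing variables gives, for every Borel set $A$ of paths,
$$\mathrm{Leb}\{\theta\in[\theta_0-1/n,\theta_0)\cap\Theta:\ \omega(\theta)\in A\}\le C\,\mathbb P_{\theta_0}(A).\tag{19}$$

Cover $\Theta$ by $\mathcal O(n)$ such intervals. The set where $\min(z_n,1-z_n)<n^{-3}$ then has measure $\mathcal O(n^{-2})$. The Borel–Cantelli lemma gives (T2); note that if some $z_j$ vanished, all later ones would too.

For (T1), let $\phi:[0,1]\to[0,1]$ have Lipschitz constant at most $n^{1/5}$, and let $t=\pm n^{-1/2}$. Lemma B.2(b), applied to the weights $1$ and $e^{t\phi}$, gives $\tilde u_j=h_{\theta_0}+\mathcal O(n^{-3/10}+\rho^j)$. Hence
$$\log\mathbb E_{\theta_0}\,e^{t\sum_{j<n}\phi(X_j)}=\sum_{j<n}\log\int e^{t\phi}\tilde u_j=tn\,\mu_{\theta_0}(\phi)+\mathcal O(n^{1/5}).$$
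The empirical mean of $\phi$ therefore deviates from $\mu_{\theta_0}(\phi)$ by more than $n^{-1/5}$ with probability at most $2\exp(-n^{3/10}+Cn^{1/5})$.

Apply this to $\mathcal O(n^{1/5})$ piecewise linear functions that bracket the indicators of the intervals $[0,x]$. By (7) and Lemma B.1(c), $\|h_\theta-h_{\theta_0}\|_1\le Cn^{-1}\log n$. Now (19) and the Borel–Cantelli lemma give (T1). ∎

**Lemma E.3.** *If $\theta^\star$ is typical, then $D_n(1)/n\to\chi$ and $0<\chi<\lambda$. Moreover,*
$$q_1\le Ce^{-cn}\Lambda_n\,p_{\theta^\star},\qquad\int\sqrt{q_1p_{\theta^\star}}\le e^{-cn}.\tag{20}$$

*Proof.* Write $p=p_{\theta^\star}$. Lemma B.1(a) gives $p(y,y')\asymp p(y)p(y')$ for concatenated records. Thus
$$|D_{n+n'}(x)-D_n(x)-D_{n'}(T^nx)|\le C,\qquad0\le D_n\le Ln .$$
Splitting into blocks of length $k$ and averaging over the $k$ offsets gives
$$D_n(1)=k^{-1}\sum_{j<n}D_k(z_j)+\mathcal O(k+n/k).$$
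The function $D_k$ is continuous off a finite set. By (T1), all limit points of $D_n(1)/n$ are within $C/k$ of $k^{-1}\int D_k\,d\mu_{\theta^\star}$. So the two sequences converge to the same limit $\chi$.

Suppose that the first $n$ digits of $x<1$ contain $k$ ones. Turning any subset of them into zeros preserves admissibility. Summing (3) over the subsets gives
$$(1+e^{-C})^k\,\frac{q_x}{(T^n)'(x)}\le\mathcal L_{0:n}1(T^nx)\le Cp .$$
Let $x\uparrow1$. By (T1), $k\ge cn$. This proves the first bound in (20), and hence $\chi<\lambda$.

The probability measures on $[0,1]$ with density at most $C$ form a weakly compact set containing no point mass. By (A2–3), the Hellinger affinity between $g(\cdot|x)$ and any mixture of $g$ over such a measure is at most $e^{-c}$, uniformly in $x$. Integrating out one observation at a time proves the second bound in (20). Finally, Hölder's inequality gives
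$$1\le\Big(\int q_1^2/p\Big)^{1/3}\Big(\int\sqrt{q_1p}\Big)^{2/3},$$
so $\chi>0$. ∎

## Appendix F: The Gradient of the Log-Likelihood

*Proof of Proposition 2.2.* Fix $n$ and $y$. Let $\theta_-<\theta_+$ tend to $\theta^\star$, with one of them equal to $\theta^\star$. By (T2), the events $B_r$ are eventually disjoint, and then
$$p_+(y)-p_-(y)=\int_{S_-}(W_+-W_-)+\sum_{r=1}^n\int_{B_r}W_+ .$$
By (6), $\delta_r/\delta\to v_r:=\sum_{i<r}\partial_\theta F_{\theta^\star}(z_i)/\Lambda_{i+1}$. By (T2), the set of words admissible with endpoint $x$ is constant for $(\theta,x)$ near $(\theta^\star,1-)$. Both one-sided derivatives therefore exist and agree, and the score equals
$$A_n+\sum_{r=1}^nv_r\pi_r,$$
where
$$A_n=\mathbb E[\partial_\theta\log W\mid Y_{0:n-1}],\qquad\pi_r=\frac{u_{n-r}(1-)\,q_1(Y_{n-r:n-1})}{p_{\theta^\star}(Y_{n-r:n-1}\mid Y_{0:n-r-1})}.$$
For fixed $n$, the difference quotients of $p_\theta$ are dominated by a multiple of $\prod_jg(y_j|0)$. So the score has mean zero.

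We have $\mathbb E\pi_r=\mathcal P^{n-r}1(1-)$. Consequently $n^{-1}\mathbb EA_n\to-v_\infty h_{\theta^\star}(1-)$. On the other hand, (20) and Lemma B.1(a) give $\mathbb E\sqrt{\pi_r}\le Ce^{-cr}$. Hence $\sum_rv_r\pi_r$ is bounded in probability.

It remains to show that $A_n/n$ concentrates. We have
$$\partial_\theta\log W=\sum_{j<n}\partial_x\log g(Y_j|X_j)\,\partial_\theta x_j-\sum_{j<n}\frac d{d\theta}\log F_\theta'(x_j).$$
Given $X_0$, the first sum has independent, bounded, centred terms. By (6), term $j$ of the second sum is within $Cb^{j-n}$ of a fixed bounded function of $X_j$. By the ergodic theorem, $n^{-1}\partial_\theta\log W$ converges in $L^1$ to a constant, and so does its conditional expectation $A_n/n$. The constant must be $-v_\infty h_{\theta^\star}(1-)$. When $F_\theta(x)=\theta x$, the second sum equals $n/\theta^\star$. ∎

## Appendix G: Proofs for the Examples

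**Assumptions (A2–4).** In both models, (1) gives (A2). It also gives
$$|\partial_y^kg|\le Cg\quad(k\le3),\qquad|\partial_y^2\partial_xg|\le Cg .$$
Taylor's formula and the symmetry of $K$ yield $|g_\epsilon-g|+|\partial_xg_\epsilon-\partial_xg|\le C\epsilon^2g$. So (A4) holds with $\tau=C\epsilon^2$ for small $\epsilon$.

In both models some function $\hat X_j$ of $Y_j$ equals $X_j$ plus independent noise, namely $Y_j$ or $s^{-1}\log|Y_j|$. If a signed measure on $[0,1]$ has zero mixture, its Fourier transform vanishes near the origin. Being entire, it vanishes everywhere. This proves (A3).

**The range of $\chi$.** Fix $\eta>0$. Let $A$ be the event that $|\hat X_j-z_j|\le\eta$ for all but $\eta n$ indices $j<n$. If $\sigma$ is small, or $s$ is large, the probability that $|\hat X_j-X_j|>\eta$ for more than $\eta n$ indices is at most $e^{-\lambda n}$. In particular, $\int_Aq_1\ge1/2$ for large $n$.

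Consider an orbit that is within $2\eta$ of $(z_j)$ at all but $2\eta n$ times. By (T1), for large $n$ its digits differ from those of $1$ in at most $C\eta n$ places, and its derivative $(T^n)'$ is at least $e^{(\lambda-C\eta)n}$. Counting words, the starting points of such orbits have measure at most $e^{-(\lambda-\eta')n}$, where $\eta'\to0$ with $\eta$. By the Cauchy–Schwarz inequality,
$$e^{D_n(1)}\ge\Big(\int_Aq_1\Big)^2\Big/\int_Ap_{\theta^\star}\ge c\,e^{(\lambda-\eta')n}.$$
So $\chi\to\lambda$ as $\sigma\to0$ or $s\to\infty$. With Theorem 2.1, this proves Corollary 3.1.

In the volatility model, $|\partial_s\log g|\le C$ uniformly in $s$. Hence $\chi$ is Lipschitz in $s$, and it vanishes at $s=0$. It therefore takes every value in $(0,\lambda)$.

**Assumption (A5).** Replacing $g$ by $g_\epsilon$ one observation at a time gives
$$\log\frac{p_{\theta^\star,\epsilon}}{p_{\theta^\star}}(y)=\sum_{j<n}\log\frac{\int g_\epsilon(y_j|x)\,\nu_j(dx)}{\int g(y_j|x)\,\nu_j(dx)}.$$
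Here $\nu_j$ is the smoothing law of $X_j$ with weights from $g_\epsilon$ before $j$, a unit weight at $j$, and weights from $g$ after $j$. It does not depend on $y_j$.

By (5) and Lemma B.1(a), the smoothing probability of $k$ consecutive zero digits from time $j$ is at most $Ce^{-ck}$; extend the record by unit weights if necessary. So every $\nu_j$ lies in the weakly compact set $\mathcal N=\{\nu:\nu[c,1]\ge1/2\}$, for a suitable $c>0$.

Write $g^\circ=g(\cdot|0)$, and let $\bar g$ and $\bar g_\epsilon$ be the mixtures over $\nu$. It suffices to show that $\int g^\circ\log(\bar g_\epsilon/\bar g)$ has a fixed sign, and modulus at least $c\tau$, on $\mathcal N$.

In the volatility model, uniformly in $\nu$,
$$\int g^\circ\log\frac{\bar g_\epsilon}{\bar g}=\frac{\epsilon^2}2\,\mathrm{Var}(K)\,\Phi(\nu)+\mathcal O(\epsilon^3),\qquad\Phi(\nu)=\int\frac{g^\circ}{\bar g}\,\bar g''=-\int\Big(\frac{g^\circ}{\bar g}\Big)'\bar g' .$$
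By (2), on $y>0$ we have $\bar g'<0$ and $g^\circ/\bar g$ is non-increasing. By (A3), this ratio is not constant when $\nu\in\mathcal N$. Both densities are even, so $\Phi(\nu)<0$. Since $\Phi$ is weakly continuous, $\Phi\le-c$ on $\mathcal N$. This proves (A5), and hence Corollary 3.2.

For the contamination in Remark 2.2, (A2) is preserved and gives (A4) with $\tau=C\epsilon$. The integral above equals $\epsilon\{\int(g^\circ)^2/\bar g-1\}+\mathcal O(\epsilon^2)$. By (A3) and compactness, this is at least $c\epsilon$ on $\mathcal N$. ∎
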